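# Randomized Independent Screening Reveals a Bounded Amount of Information per Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted random projection retains a predictor with probability proportional to the $\delta$th power of its marginal association with the response. The retained predictors are then analyzed with the same data. We ask how much this screening step reveals about the sample. Keeping the top-ranked of $p$ predictors can reveal about $\log p$ nats per predictor. We show that the power rule reveals $O(1+\delta)$ nats per predictor, in the sense of conditional mutual information, for every $p$ and every data distribution. No added noise, moment condition or knowledge of scale is needed. The result covers all scores that are U- or V-statistics of bounded order, as well as Pearson's correlation for fixed or bounded designs. It extends to iterated screening with one logarithmic factor. For Gaussian data, polynomial scores of degree $d$ reveal at most $d\delta$ nats per draw, and the constant is optimal. Consequently, screening $s$ predictors once, before cross-validating an arbitrary learner, distorts the estimated error by $O(\sqrt{(1+\delta)s/n})$. This order is attained for $\delta\ge1$.

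**Some key words:** Cross-validation; Hypercontractivity; Mutual information; Random projection; Screening; Selection bias.

**Short title:** Information in Randomized Screening

## 1 Introduction

When the number of predictors $p$ far exceeds the sample size $n$, it is common to screen them by their marginal association with the response (Fan and Lv, 2008). The identity of the selected predictors then carries information about the sample, and later analyses of that sample can be badly biased. For example, cross-validation performed after screening can report high accuracy on pure noise (Ambroise and McLachlan, 2002).

Such biases are controlled by the mutual information between the selection and the data (Russo and Zou, 2020; Xu and Raginsky, 2017), or by a conditional version of it (Steinke and Zakynthinou, 2020). For a rule that selects $s$ predictors, the general bound is $\log\binom ps$. It is attained by keeping the $s$ largest of $p$ independent Gaussian scores.

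Smaller bounds are known for rules that add noise to the scores or sample from exponential weights (Dwork et al., 2015; Zrnic and Jordan, 2023; Banerjee, 2026). In these results the randomization has to be calibrated to the range, sensitivity or variance of the scores.

The targeted random projection (TARP) method of Mukhopadhyay and Dunson (2017) randomizes differently. Its first stage, randomized independent screening (RIS), includes predictor $j$ with probability proportional to $|r_j|^\delta$, where $r_j$ is its correlation with the response. The authors suggest passing the resulting features to any predictive algorithm. The rule has no scale parameter, and it is not differentially private, since changing one observation can make a score vanish. Epasto et al. (2020) study power weights under multiplicative perturbations of the scores, which excludes this possibility. We know of no bound on the information revealed by RIS that improves on counting subsets.

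We show that the exponent alone controls this information: it is at most a constant times $1+\delta$ per selected predictor. The reason is algebraic. As functions of a resampling of the data, the scores are polynomials of low degree. Sampling in proportion to a power of such polynomials reveals little, however many there are and however different their scales.

The proofs draw on several earlier ideas. Lovett, Wu and Zhang (2021) combine stability under noise with hypercontractivity to compress decision lists of conjunctions; theirs is the closest argument that we know. Random grouping of coordinates appears in Peres (2004) and Bafna, Srinivasan and Sudan (2020). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the composition of maximal leakage (Issa, Wagner and Kamath, 2020), and the restriction of a Gaussian polynomial to a random circle (Kane, 2011).

Section 2 describes the screening rules. Section 3 gives the information bounds. Section 4 applies them to validation after screening and gives a matching lower bound. Section 5 is a short discussion, and the proofs are in the Appendix.

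## 2 The Screening Rule

Let $\mathcal D^n=(W_1,\dots,W_n)$ consist of independent observations $W_i=(\mathbf x_i,y_i)$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1 Choice of the scores

A statistic has *order* $d\ge1$ if it is a finite sum of real functions, each involving at most $d$ observations.

**Assumption (A1)** The scores have the form $r_j=\omega_0\,\omega_j\,c_j$, $j=1,\dots,p$. Each $c_j$ is a statistic of order $d$. The factors $\omega_0>0$ and $\omega_j\in[1,2]$ are arbitrary functions of the data.

**Remark 1.** The statistic $\sum_ix_{ij}y_i$ has order 1. The sample covariance and Kendall's $\tau$ have order 2, and the squared sample distance covariance has order 4. For a fixed design, Pearson's correlation satisfies (A1) with $d=1$, whatever the distributions of the independent responses. This includes every generalized linear model.

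For a random design, suppose that the predictors have mean zero and variance one and are bounded by $b$, as assumed for TARP. By Hoeffding's inequality, all sample variances $\hat\sigma_j^2$ lie in $[1/2,5/4]$ outside an event of probability $4p\exp\{-n/(8b^4)\}$. Off that event, Pearson's correlation satisfies (A1) with $d=2$ and $\omega_j=\sqrt2/\hat\sigma_j$. The bounds of Theorem 4 below therefore hold for it after adding this probability. To see this, compare with the rule that selects nothing on the exceptional event.

### 2.2 Sampling schemes

For $\delta>0$, put
$$\pi_j=\frac{|r_j|^\delta}{\sum_l|r_l|^\delta}.$$
If all scores vanish, nothing is selected, and we record this as the index $0$. We consider three schemes, and write $\Gamma$ for the output of each.

- **(S1) Fixed size.** Draw $J_1,\dots,J_s$ independently from $\pi$. Put $\bar s=s$.
- **(S2) Independent inclusion.** Draw $\gamma_j\sim\text{Bernoulli}(q_j)$ independently, where $q_j=\Lambda\pi_j\le1$ and $\Lambda=\sum_jq_j$ is any function of the data. Put $\bar s=1+(E\Lambda^2)^{1/2}$.
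- **(S3) Iterated screening.** Draw $J_1,\dots,J_s$ in turn. At each step the scores satisfy (A1), and their definition may depend arbitrarily on the earlier draws.

The rule used in TARP, $q_j=|r_j|^\delta/\max_l|r_l|^\delta$, is a case of (S2). There $\Lambda$ is the expected number of retained predictors given the data. For a fixed design, (S3) includes repeated screening on least squares residuals.

A fixed exponent is enough to screen effectively. Suppose that $p\le n^a$, that some score is bounded away from zero, and that the irrelevant scores are $O(\sqrt{\log p/n})$. Then any $\delta>2a$ makes the total probability of the irrelevant predictors under $\pi$ tend to zero.

### 2.3 Measure of information

Let $W_i^+$ and $W_i^-$ be independent copies of $W_i$, and let $\widetilde W$ denote all $2n$ of them. Let $U$ be uniform on $\{\pm1\}^n$ and independent of $\widetilde W$. Take $\mathcal D^n=(W_i^{U_i})_{i\le n}$. Following Steinke and Zakynthinou (2020), define
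$$\mathrm{CMI}(\Gamma)=I(\Gamma;U\mid\widetilde W).$$
This measures how well the output identifies the observations that were used.

## 3 Theory on Information

**Theorem 1.** *Under (A1), schemes (S1) and (S2) satisfy*
$$\mathrm{CMI}(\Gamma)\le C\,d\,(1+\delta)\,\bar s$$
*for all $n$, all $p$ and all distributions of the observations.*

**Remark 2.** For $\delta=2$, the value in the simulations of Mukhopadhyay and Dunson (2017), the cost per predictor is an absolute constant. Their default $\delta=\{1+\log(p/n)\}/2$ gives a bound of order $\log(p/n)$ per predictor, comparable to that for hard screening. Theorem 5 shows that the dependence on $\delta$ is necessary.

The bound for one draw relies on the independence of the observations. This is lost after conditioning on earlier draws, so the next result does not follow from the chain rule.

**Theorem 2.** *Under (A1), scheme (S3) satisfies*
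$$\mathrm{CMI}(\Gamma)\le C\,d\,(1+\delta)\,s\,\log\{2(1+\delta)s\}.$$

**Remark 3.** Both theorems come from Lemma 3, which concerns polynomials on $\{\pm1\}^n$. Apply that lemma with $\delta=1$ to $\epsilon^jf_j$ and let $\epsilon\to0$. It shows that, for any list $f_1,f_2,\dots,f_p$ of real polynomials of degree $d$, the index of the first one that is nonzero at $U$ has entropy $O(d)$. The $2^d$ indicators of the patterns of $d$ coordinates show that this order is right. Lovett, Wu and Zhang (2021) treat the case in which the $f_j$ are conjunctions.

For Gaussian data we can bound the ordinary mutual information, with the best constant.

**Theorem 3.** *Let $\mathbf y$ be a Gaussian vector with any mean and covariance. Let $r_j=\omega_0f_j(\mathbf y)$, where the $f_j$ are polynomials of degree at most $d$. Under (S1),*
$$I(\Gamma;\mathbf y)\le s\,d\,\delta .$$
*For $s=1$, let $I^*(d,\delta)$ be the supremum of the left side over all dimensions, all $p$ and all such scores. Then $I^*(d,2)/(2d)\to1$ as $d\to\infty$, and*
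$$\tfrac12\{\delta-\log(1+\delta)\}\le I^*(1,\delta)\le\delta .$$

**Remark 4.** In a normal linear model with fixed design, Pearson screening has $d=1$. Each draw thus reveals at most $\delta$ nats, even when the errors are correlated and their covariance is unknown. By the bound of Russo and Zou (2020), any unit-variance linear statistic chosen on the basis of $\Gamma$ has selection bias at most $\sqrt{2s\delta}$.

The proofs of Theorems 1–3 are given in the Appendix.

## 4 Validation after Screening

In this section the observations are identically distributed. For a prediction rule $h$ and a loss $\ell$ with values in $[0,1]$, let $L(h)=E\,\ell(h,W)$.

Screening is performed once, on all the data. The data are then divided into $K$ fixed folds of equal size. For each fold $k$, an arbitrary learner builds $\hat h_k$ from $\Gamma$, the other folds and independent randomness. Let $\mathrm{CV}$ be the average loss on the held-out folds, and let $\bar L=K^{-1}\sum_kL(\hat h_k)$ be the error that it is meant to estimate.

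**Theorem 4.** *Assume (A1). Put $B=d(1+\delta)\bar s$ under (S1) or (S2), and $B=d(1+\delta)s\log\{2(1+\delta)s\}$ under (S3).*

*(a) For every learner, $E|\mathrm{CV}-\bar L|\le C\sqrt{KB/n}$.*

*(b) Suppose that responses and predictions lie in $[0,1]$ and that the loss is squared error. The bound in (a) also holds when each $\hat h_k$ averages any number of rules, each built from its own independent run of the screening step.*

*(c) For binary responses, let $\mathcal H_\Gamma$ be the set of affine classifiers in the retained predictors. Let $L_n$ be the misclassification rate on the whole sample. Then*
$$E\sup_{h\in\mathcal H_\Gamma}|L_n(h)-L(h)|\le C\sqrt{B/n}.$$

Part (b) covers the aggregation step of TARP, with no dependence on the number of replicates. Part (c) covers linear classification after any projection of the retained predictors, including random projections and principal components. Counting subsets would give $s\log(ep/s)$ in place of $B$.

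**Theorem 5.** *Let $y$ be a fair sign, independent of $\mathbf x\sim N(0,I_p)$. Use scheme (S1) with $r_j=\sum_ix_{ij}y_i$. Let $n$ be even and $1\le\delta\le cn$. There is a linear classifier with $\bar L=1/2$ whose two-fold cross-validated misclassification rate satisfies*
$$\limsup_{p\to\infty}E(\mathrm{CV})\le\frac12-c\min\Big\{1,\sqrt{s\delta/n}\Big\}.$$

In this range of $\delta$, two-fold cross-validation after (S1) is therefore consistent, uniformly over distributions, dimensions and learners, if and only if $s\delta=o(n)$. The proofs of Theorems 4 and 5 are given in the Appendix.

**Remark 5.** One might hope to replace $\bar s$ by the dimension $m$ of the subsequent random projection. This is impossible without conditions on the distribution, even for $m=1$.

Let $\mathbf x$ be a uniformly random coordinate vector, and let $y\sim\text{Bernoulli}(1/4)$ be independent of it. Let $n\to\infty$ with $p/n^2\to\infty$, and screen by sample covariance with the TARP normalization. With probability tending to one, each observation has its own active predictor. That predictor is retained with probability 1 if $y_i=1$, and with probability tending to $3^{-\delta}$ if $y_i=0$.

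Form the single feature $z=\sum_jR_j\gamma_jx_j$, where the independent projection entries $R_j$ are positive with probability $\psi$. Predict 1 when $z>0$. A new observation has $z=0$ with probability tending to one, so the true error tends to $1/4$. The cross-validated error tends to
$$\tfrac14(1-\psi)+\tfrac34\psi\,3^{-\delta}=\tfrac14-\tfrac\psi4\,(1-3^{1-\delta}),$$
which is smaller whenever $\delta>1$.

## 5 Discussion

Power weights limit selection bias without any calibration to the data. The protection ends when $(1+\delta)\bar s$ reaches the order of $n$. Beyond that point, as in the largest genomic application of TARP, screening should be repeated within each fold.

Three matters remain open. The constant that our proof gives in Theorem 1 is large. We do not know whether the logarithm in Theorem 2 is needed. Finally, the two bounds on $I^*(1,\delta)$ differ by a factor tending to two as $\delta$ grows.

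## 6 Appendix

### Some Useful Results

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and use four standard facts.

**(F1)** Let $T_\rho g(u)=Eg(u_1\xi_1,\dots,u_n\xi_n)$, where the $\xi_i$ are independent signs with mean $\rho$. For the uniform measure on $\{\pm1\}^n$, we have $\|T_\rho g\|_4\le\|g\|_2$ whenever $|\rho|\le1/\sqrt3$ (Bonami's inequality; O'Donnell, 2014, Chapter 9).

**(F2)** Let $\mathcal N$ be a standard Gaussian measure, and let $g\sim\nu$ and $g'\sim\mathcal N$ be independent. The law of $g\cos\varphi+g'\sin\varphi$ has divergence from $\mathcal N$ at most $\cos^2\varphi\;D(\nu\|\mathcal N)$ (Bakry, Gentil and Ledoux, 2014, Chapter 5).

**(F3)** Suppose that $\log E\exp\{\lambda G(\gamma,U)\}\le b+\lambda^2/(2n)$ for every fixed $\gamma$ and all $\lambda>0$. Then $EG(\Gamma,U)\le[2\{I(\Gamma;U)+b\}/n]^{1/2}$. This follows from the Donsker–Varadhan inequality.

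**(F4)** On any $n$ points, the Rademacher average of a class of indicator functions with VC dimension $v\ge1$ is at most $C\sqrt{v/n}$ (Vershynin, 2018, Section 8.3).

A *channel* assigns to each $u\in\{\pm1\}^n$ a distribution $\pi(u)$ on a finite set. For uniform $U$ and $J\sim\pi(U)$, put
$$\bar\pi_j=E\pi_j(U),\qquad \iota=\log\frac{\pi_J(U)}{\bar\pi_J},$$
so that $I(J;U)=E\iota$. Indices with $\bar\pi_j=0$ are discarded.

For $k\ge6$, fix a set $\mathcal C_k\subset\{\pm1\}^k$ of size $M=\lceil e^{k/6}/2\rceil\le e^{k/6}$ such that $|v^\top v'|\le k/\sqrt3$ for distinct $v,v'\in\mathcal C_k$. A greedy choice works, because by Hoeffding's inequality each chosen vector excludes a fraction at most $2e^{-k/6}$ of the cube.

A *$k$-block restriction* is a map
$$v\mapsto u(v)=(\sigma_iv_{h(i)})_{i\le n},$$
where $\sigma\in\{\pm1\}^n$ and $h:\{1,\dots,n\}\to\{1,\dots,k\}$.

The first lemma says that a channel reveals little about $n$ bits if it cannot be used to decode $\mathcal C_k$ through any block restriction.

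**Lemma 1.** *Let $A\ge1$. Suppose that for every $k$-block restriction, with $v$ uniform on $\mathcal C_k$ and $J\sim\pi(u(v))$,*
$$P\Big\{\pi_J(u(v))>A\max_{v'\in\mathcal C_k\setminus\{v\}}\pi_J(u(v'))\Big\}\le\eta. \tag{1}$$
*Then $P(\iota>2\log A+k)\le2\eta+16e^{-k/3}$.*

*Proof.* Choose $\sigma$, $h$ and $v$ independently and uniformly. Then $U=u(v)$ is uniform and independent of $(v,h)$. The $i$th coordinate of $u(v')$ is $U_iv_{h(i)}v'_{h(i)}$. Hence, for any function $g$,
$$E\{g(u(v'))\mid U,v\}=T_{\rho(v,v')}g(U),\qquad \rho(v,v')=v^\top v'/k .$$

Let $\theta_j(U)$ be the conditional probability, given $U$, that $\pi_j(U)\le A\max_{v'\ne v}\pi_j(u(v'))$. Given $U$, the output $J$ is independent of $(v,h)$. So (1) gives $E\{1-\theta_J(U)\}\le\eta$, and therefore $P\{\theta_J(U)<1/2\}\le2\eta$.

On the event defining $\theta_j$, we have $\sqrt{\pi_j(U)}\le\sqrt A\sum_{v'\ne v}\sqrt{\pi_j(u(v'))}$. Taking conditional expectations,
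$$\theta_j(U)\sqrt{\pi_j(U)}\le\frac{\sqrt A}{M}\sum_v\sum_{v'\ne v}\big(T_{\rho(v,v')}\sqrt{\pi_j}\big)(U).$$
By Minkowski's inequality and (F1), the $L^4$ norm of the right side is at most $\sqrt A\,M\sqrt{\bar\pi_j}$. Thus
$$E\{\theta_J(U)^4e^{\iota}\}=\sum_j\frac{E\{\theta_j(U)^4\pi_j(U)^2\}}{\bar\pi_j}\le A^2M^4\le A^2e^{2k/3}.$$
Markov's inequality now gives $P\{\iota>2\log A+k,\ \theta_J(U)\ge1/2\}\le16e^{-k/3}$. ∎

Call $\pi$ a *power channel of degree $d$* if $\pi_j(u)\propto\{\omega_j(u)|f_j(u)|\}^\delta$ for $j=1,\dots,p$. Here the $f_j$ are real polynomials of degree at most $d$, and $1\le\omega_j\le2$. At points where all $f_j$ vanish, $\pi_0(u)=1$.

**Lemma 2.** *Fix a power channel of degree $d$ and a $k$-block restriction, and let $N=\sum_{i\le d}\binom ki$. There is a set $\mathcal B\subset\mathcal C_k$ with $|\mathcal B|\le N+1$ such that, for all $j$ and all $v\in\mathcal C_k$,*
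$$\pi_j(u(v))\le(2N)^\delta\max_{b\in\mathcal B}\pi_j(u(b)). \tag{2}$$
*In particular,*
$$\sum_j\max_{v\in\mathcal C_k}\pi_j(u(v))\le(2N)^{1+\delta}. \tag{3}$$

*Proof.* Write $f(v)$ for the vector $(f_j(u(v)))_{j\le p}$. Its entries are polynomials of degree at most $d$ in $v$. So these vectors lie in a subspace of dimension at most $N$.

When $f(v)\ne0$, put
$$g(v)=f(v)\Big/\Big[\sum_j\{\omega_j(u(v))|f_j(u(v))|\}^\delta\Big]^{1/\delta}.$$
Then $|g_j(v)|^\delta\le\pi_j(u(v))\le|2g_j(v)|^\delta$.

Among the vectors $g(v)$, $v\in\mathcal C_k$, choose a basis $\{g(b):b\in\mathcal B\}$ of their span having the largest volume. By Cramer's rule, each $g(v)$ is a combination of the basis vectors with coefficients in $[-1,1]$. Hence $|g_j(v)|\le N\max_b|g_j(b)|$, which gives (2) for $j\ge1$.

If $f(v)=0$ for some $v\in\mathcal C_k$, add one such $v$ to $\mathcal B$; this covers $j=0$. Summing (2) over $j$ bounds the left side of (3) by $(2N)^\delta(N+1)$. ∎

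**Lemma 3.** *(a) A power channel of degree $d$ satisfies $E\iota_+^2\le Cd^2(1+\delta)^2$.*

*(b) Suppose that $J_1,\dots,J_s$ are drawn in turn from power channels of degree $d$, each chosen as a function of the earlier draws. Then $I(J_1,\dots,J_s;U)\le Cda\log(2a)$, where $a=s(1+\delta)$.*

*Proof.* Take $k=\lambda d$ for an integer $\lambda\ge64$. Then $N\le(e\lambda)^d\le e^{\lambda d/12}$.

(a) Let $A=(2N)^\delta$. By (2), the event in (1) can occur only if $v\in\mathcal B$. So we may take
$$\eta=\frac{N+1}{M}\le4e^{-\lambda d/12}.$$
Also $2\log A\le2\delta d\log(2e\lambda)\le\delta d\lambda$. Lemma 1 gives
$$P\{\iota>d(1+\delta)\lambda\}\le24e^{-\lambda/12}$$
for all integers $\lambda\ge64$. The moment bound follows.

(b) Regard the whole sequence $\mathbf j=(j_1,\dots,j_s)$ as the output of one channel. Its probability is a product of $s$ power channel probabilities. Bound the maximum over $v$ of the product by the product of the maxima. Summing over $j_s$, then $j_{s-1}$, and so on, (3) gives
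$$\sum_{\mathbf j}\max_v\pi_{\mathbf j}(u(v))\le(2N)^a .$$

Take $A=1$. For each $\mathbf j$, at most one $v$ satisfies the strict inequality in (1). So we may take
$$\eta=\frac{(2N)^a}{M}\le2(2e\lambda)^{da}e^{-\lambda d/6}.$$
For every $\lambda\ge Ca\log(2a)$ we have $12a\log(2e\lambda)\le\lambda$, and then $\eta\le2e^{-\lambda d/12}$. For these $\lambda$, Lemma 1 gives $P(\iota>\lambda d)\le20e^{-\lambda/12}$. Hence $E\iota_+\le Cda\log(2a)$. ∎

### Proofs of the Theorems

**Proof of Theorem 1.** Fix $\widetilde W$. A function of $d$ observations is then a function of $d$ coordinates of $U$, and so is a polynomial of degree at most $d$. The factor $\omega_0$ cancels. Thus $\pi$ is a power channel of degree $d$.

Under (S1) the draws are independent given $U$. Therefore $I(\Gamma;U)\le sI(J_1;U)\le Cd(1+\delta)s$ by Lemma 3(a).

Under (S2), regard $\gamma$ as a vector of counts. For any fixed law $Q$, we have $I(\gamma;U)\le E\,D(P_{\gamma\mid U}\|Q)$. Take
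$$Q=\sum_{t\ge1}\frac{1}{t(t+1)}\bigotimes_{j=1}^p\text{Poisson}(t\bar\pi_j).$$
Direct calculation gives
$$D\{\text{Bernoulli}(q)\,\|\,\text{Poisson}(b)\}=b+q\log(q/b)+(1-q)\log(1-q)\le b+q\log(q/b).$$
Keep only the mixture component $t=\lfloor\Lambda\rfloor+1$. Since $\Lambda\le t$ and $t(t+1)\le e^t$,
$$D(P_{\gamma\mid U}\|Q)\le\log\{t(t+1)\}+t+\Lambda\sum_j\pi_j\log\frac{\Lambda\pi_j}{t\bar\pi_j}\le2(\Lambda+1)+\Lambda\,E(\iota_+\mid U).$$
By the Cauchy–Schwarz inequality and Lemma 3(a), the expectation over $U$ is at most
$$Cd(1+\delta)\big[1+\{E(\Lambda^2\mid\widetilde W)\}^{1/2}\big].$$
Averaging over $\widetilde W$ and using Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix $\widetilde W$ as above and apply Lemma 3(b). ∎

**Proof of Theorem 3.** The draws are independent given $\mathbf y$, so it suffices to treat $s=1$. Write $\mathbf y$ as an affine function of a standard Gaussian vector $g$, and regard the $f_j$ as polynomials in $g$. Discard those that vanish identically; if none remains, there is nothing to prove.

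Put $Z=\sum_j|f_j|^\delta$ and $I=I(J;g)\le\log p$. The functions $\log|f_j|$ and $\log Z$ are integrable under the Gaussian measure $\mathcal N$.

*Comparison with a rotated copy.* Let $g'\sim\mathcal N$ be independent of $(g,J)$, and let $g_\varphi=g\cos\varphi+g'\sin\varphi$. Given $J=j$, the vector $g$ has density $\pi_j/\bar\pi_j$ with respect to $\mathcal N$. Gibbs' inequality and (F2), applied given $J$, yield
$$E\log\frac{\pi_J(g_\varphi)}{\bar\pi_J}\le I(J;g_\varphi)\le I\cos^2\varphi .$$
Subtract this from $I=E\log\{\pi_J(g)/\bar\pi_J\}$. Both $g$ and $g_\varphi$ have marginal law $\mathcal N$, so the terms $E\log Z$ cancel. We obtain
$$I\sin^2\varphi\le\delta\,E\log\left|\frac{f_J(g)}{f_J(g_\varphi)}\right| . \tag{4}$$

*Integration over the angle.* Write $\cos\varphi=(t^2-1)/(t^2+1)$ and $\sin\varphi=2t/(t^2+1)$ for real $t$. For fixed $g,g',J$, the function $(1+t^2)^df_J(g_\varphi)/f_J(g)$ is a monic polynomial in $t$ of degree $2d$. Let $\zeta_1,\dots,\zeta_{2d}$ be its complex roots. Then
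$$\log\left|\frac{f_J(g)}{f_J(g_\varphi)}\right|=\sum_{l=1}^{2d}\log\frac{\sqrt{1+t^2}}{|t-\zeta_l|}.$$

For every $R>0$ and every complex $\zeta$,
$$\int_{-R}^R\log|t-\zeta|\,dt\ge\int_{-R}^R\log|t-\operatorname{Re}\zeta|\,dt\ge\int_{-R}^R\log|t|\,dt .$$
The integral of each summand over $[-R,R]$ is therefore at most $\frac12\int_{-\infty}^\infty\log(1+t^{-2})\,dt=\pi$, where $\pi$ is now the usual constant.

Integrate (4) over $t\in[-R,R]$. Fubini's theorem applies because $E\big|\log|f_J(g_\varphi)|\big|\le\sum_jE\big|\log|f_j(g)|\big|$ for all $\varphi$. Letting $R\to\infty$,
$$2\pi I=I\int_{-\infty}^{\infty}\frac{4t^2}{(1+t^2)^2}\,dt\le2\pi d\delta .$$

*Lower bounds.* Take $r_j=f(g_j)$, where $g_1,\dots,g_p$ are independent standard normal variables and $f$ is a univariate polynomial. If $J$ were independent of $g$, then $g_J$ would be standard normal. So data processing gives $I\ge D(\text{law of }g_J\,\|\,\mathcal N)$.

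As $p\to\infty$, the law of large numbers shows that $g_J$ converges in distribution to the law $\nu$ with density proportional to $|f|^\delta$ with respect to $\mathcal N$. By lower semicontinuity, $I^*(d,\delta)\ge D(\nu\|\mathcal N)$.

For $f(x)=x$, the second moment of $\nu$ is $1+\delta$. Since the Gaussian law maximizes entropy for a given second moment, $D(\nu\|\mathcal N)\ge\{\delta-\log(1+\delta)\}/2$.

For $\delta=2$, let $H_l$ be the orthonormal Hermite polynomials. Put $f=\sum_{l=d-m+1}^dH_l$, where $m=\lceil\sqrt d\rceil$. The recurrence $xH_l=\sqrt{l+1}\,H_{l+1}+\sqrt l\,H_{l-1}$ shows that $\nu$ has mean
$$\frac2m\sum_{l=d-m+2}^d\sqrt l=\{2-o(1)\}\sqrt d .$$
The divergence from $\mathcal N$ is at least half the squared mean. Hence $I^*(d,2)\ge\{2-o(1)\}d$. ∎

**Proof of Theorem 4.** (a) It suffices to bound the error for one fold, of size $n_0=n/K$. Condition on the other folds and on the learner's randomness. The scores still satisfy (A1) as functions of the observations in this fold, and $\hat h_k$ is a function of $\Gamma$.

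Apply the construction of Section 2.3 to the fold, and put
$$\Delta(\Gamma,U)=\frac1{n_0}\sum_iU_i\{\ell(\hat h_k,W_i^+)-\ell(\hat h_k,W_i^-)\}.$$
The unused observations $W_i^{-U_i}$ are independent of the data and of $\Gamma$. So the held-out loss minus $L(\hat h_k)$ is the conditional expectation of $\Delta$ given the data and $\Gamma$. Its mean absolute value is at most $E|\Delta|$.

For fixed $\widetilde W$ and fixed $\gamma$, Hoeffding's lemma gives
$$E\exp\{\lambda|\Delta(\gamma,U)|\}\le2\exp\{\lambda^2/(2n_0)\}.$$
Apply (F3), then Theorem 1 or 2, and average over the conditioning variables with Jensen's inequality. This gives $E|\Delta|\le C\sqrt{B/n_0}$.

(b) For rules $h_1,\dots,h_N$,
$$\Big(y-\frac1N\sum_lh_l\Big)^2=\frac1{N^2}\sum_{l,l'}(y-h_l)(y-h_{l'}).$$
Each product lies in $[-1,1]$ and depends on at most two runs of the screening step. These runs are independent given the data, so their joint CMI is at most twice that of one run. Apply the argument of (a) to each product and average.

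(c) Apply the construction of Section 2.3 to the whole sample. Let $\Delta_h(U)$ be defined as in (a) for a classifier $h$, with $n_0=n$, and put $G(\gamma,U)=\sup_{h\in\mathcal H_\gamma}|\Delta_h(U)|$. By Jensen's inequality, the quantity to be bounded is at most $EG(\Gamma,U)$.

Fix $\widetilde W$ and $\gamma$, and let $p_\gamma$ be the number of retained predictors. The class $\mathcal H_\gamma$ has VC dimension at most $p_\gamma+1$. So (F4) gives $E_UG(\gamma,U)\le C\sqrt{(p_\gamma+1)/n}$.

Changing one coordinate of $U$ changes $G$ by at most $2/n$. By the bounded differences inequality, $G-E_UG$ satisfies the hypothesis of (F3) with $b=0$. Therefore
$$EG(\Gamma,U)\le C\sqrt{(Ep_\Gamma+1)/n}+\sqrt{2\,\mathrm{CMI}(\Gamma)/n}\le C\sqrt{B/n}.$$
∎

**Proof of Theorem 5.** The variables $\xi_{ij}=y_ix_{ij}$ are independent and standard normal. Put $n_0=n/2$. Let $A_j$ and $B_j$ be their sums over the training half and the held-out half, each divided by $\sqrt{n_0}$. The score is proportional to $z_j=(A_j+B_j)/\sqrt2$, which is independent of $w_j=(A_j-B_j)/\sqrt2$.

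For an integer $s'\le s$ chosen below, classify by the sign of
$$\sum_{l\le s'}\operatorname{sign}(A_{J_l})\,x_{J_l}.$$
The true error is $1/2$, because a new label is independent of its predictors.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As $p\to\infty$, the selected indices are distinct with probability tending to one. The $z_{J_l}$ converge jointly to independent variables with law $\nu_\delta$, whose density is proportional to $|z|^\delta\phi(z)$.

For a held-out observation, $\xi_{ij}$ equals $B_j/\sqrt{n_0}$ plus an independent $N(0,1-1/n_0)$ variable. So the probability that it is classified correctly tends to $E\Phi(t)$, where
$$t=\frac{V_1+\dots+V_{s'}}{\sqrt{s'(n_0-1)}}.$$
Here the $V_l$ are independent copies of $V=\operatorname{sign}(z+w)(z-w)/\sqrt2$, with $z\sim\nu_\delta$ and $w\sim N(0,1)$ independent.

Integrating over $w$ gives
$$\sqrt2\,EV=E_{\nu_\delta}F(z),\qquad F(z)=z\{2\Phi(z)-1\}-2\phi(z).$$
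The function $F$ is even and strictly increasing in $|z|$, and it has mean zero under $\nu_0=N(0,1)$. The laws $\nu_\delta$ have a monotone likelihood ratio in $|z|$. Hence $E_{\nu_\delta}F\ge E_{\nu_1}F>0$ for $\delta\ge1$.

Also $F(z)\ge|z|-2$, and $E_{\nu_\delta}|z|\ge\sqrt\delta$ by log-convexity of Gaussian moments. Together these bounds give $EV\ge c\sqrt\delta$. Moreover, $E|V|^3\le C\delta^{3/2}$.

With $a=\{s'\delta/(n_0-1)\}^{1/2}$, it follows that $Et\ge ca$ and $E|t|^3\le Ca^3$. Since $\Phi(t)\ge1/2+\phi(0)t-|t|^3$, there is an absolute $a_0>0$ such that $E\Phi(t)\ge1/2+ca$ whenever $a\le a_0$.

Take $s'=\min\{s,\lfloor a_0^2(n_0-1)/\delta\rfloor\}$, which is at least 1 when $\delta\le cn$. Then $a\le a_0$ and $a\ge c\min\{1,\sqrt{s\delta/n}\}$. The two folds are symmetric, so the result follows. ∎
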